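# Sharding a Large Model Among Byzantine Machines Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine-resilient learning needs neither a trusted server nor consensus, but the algorithms that avoid both keep a full copy of the model on every machine. Coding would remove these copies. However, coded computation requires machines to agree exactly on what they encode, which no deterministic asynchronous protocol can ensure.

We show that the model can be divided among the machines nonetheless. Our protocol, ByzSplit, runs any public straight-line program over fixed-point numbers on $n$ asynchronous machines, of which $f<n/3$ are Byzantine. This resilience is optimal. The protocol is deterministic, uses no cryptography, and tolerates an omniscient adversary.

For a program with $d$ words of memory, each machine stores $O(d/n+n^3)$ words between steps, not counting its precompiled code and messages in transit. Each machine also does only a $1/n$ fraction of the arithmetic, up to a factor polynomial in the word length and an additive cost per step that is polynomial in $n$ and the gate size. Loading data has an overhead polynomial in $n$. The absence of consensus has a single visible effect: after each step, $O(n^3)$ words may be undecided between two consecutive values.

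A variant with polylogarithmic storage overhead multiplies $r\times r$ matrices with amortized traffic $\tilde O(r^2)$. For smooth non-convex losses and sufficient precision, we obtain a convergent training algorithm in which no machine holds the model once $d\gg n^3$.

## 1 Introduction

**Learning without consensus.** El-Mhamdi, Guerraoui, Guirguis, Hoang and Rouault [1] posed the general Byzantine learning problem, where neither workers nor servers are trusted. They observed that replicas of a model only have to stay close, so that consensus can be avoided. Later work covered adversarial scheduling and heterogeneous data [2], and obtained better convergence rates [3].

**Replication remains.** In all these algorithms, each machine stores the whole model and computes whole gradients. Adding machines therefore never permits a larger model. Yet one main reason to pool untrusted machines is to train a model that none of them can hold [6]. Assigning each part of the model to a small committee does not help, since the adversary can corrupt that committee.

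The standard remedy is to store and compute on shares of an error-correcting code [8, 9, 11]. This brings consensus back. Suppose that two groups of machines round a parameter differently. Their shares then belong to different codewords, and a mixture of these shares cannot be decoded, however close the two values were. Some disagreement is unavoidable [7]. Moreover, one dispute, over how much weight a slow worker should get, reaches every parameter after one update.

**Contributions.** We show that numerical computation can do without consensus and without replication at the same time. Our main result (Theorem 1) is a general simulation. It applies to the forward pass, backpropagation, robust aggregation and the optimizer alike, whenever they are written as a straight-line program.

| | Avoids consensus | Storage per machine | Share of the arithmetic |
|---|---|---|---|
| State machine replication | no | $d$ | all |
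| Approximate replicas [1–3] | yes | $d$ | whole gradients and updates |
| Coded state machines [9] | no | $O(d/n)$ | about $1/n$ |
| ByzSplit, for $d$ and steps large relative to $\mathrm{poly}(n)$ | yes | $O(d/n)$ | about $1/n$ |

The protocol divides the memory into pages. Almost all pages are coded exactly. The few that are in dispute are replicated and kept approximately equal. Two mechanisms maintain this arrangement.

1. *Gradual withdrawal.* The machines cannot agree on which pages are in dispute. Each machine therefore has a level of doubt about each page, and leaves the coded computation earlier when its doubt is higher. No machine ever waits for one that has left.
2. *Staggered settlement.* Disputes spread as the program runs. After each doubling, we settle all but $f$ pages, by giving each page its own threshold on a common scale of grades. A disputed number may settle to $v$ in one page and to $v+1$ in another. This would violate consensus, but for numerical computation it is a rounding error.

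Section 2 gives the model, Section 3 the protocol, and Section 4 its proof and the application to learning. Section 5 reduces the traffic of matrix products. Section 6 discusses related work and open questions. The appendix proves the building blocks.

## 2 Background and Model

### 2.1 System Model

There are $n$ machines. Each owns data, like a worker, and keeps part of the state, like a server. At most $f$ are Byzantine, and $n\ge 3f+1$. Channels are authenticated. Messages between correct machines arrive eventually, with no bound on the delay. The adversary sees everything and controls the schedule.

An early message stays in the network until its recipient reaches the matching point of the protocol. Late and oversized messages are dropped. The *storage* of a machine is what it carries from one step to the next. It excludes messages in transit and read-only code.

### 2.2 Programs

A *word* is a signed $b$-bit integer, which we think of as a fixed-point number. The memory has $d$ *cells* of one word each, initially zero. Let $k$ be the largest power of two with $2k-2\le n/3$, so that $k>n/12$. The memory is divided into *pages* of $k\times k$ cells.

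A *program* is a public sequence of steps. Each step names some pages, with $m$ cells in total, and has one of three types.

- **Compute.** All named cells are overwritten simultaneously. Cell $c$ receives $g_c(x,y)$, where $x$ and $y$ are the contents of two prescribed cells among the named ones. The *gate* is $g_c(x,y)=G(x,y,\pi_c)$, for a Boolean circuit $G$ of size at most $s$ and a public control string $\pi_c$.
- **Input.** For each machine $j$, the named pages receive data from $j$ and a *weight* in $[0,W]$, where $W=2^{b-1}-1$. Unused cells receive zero.
- **Output.** Every machine reads the named pages.

We assume $3\le b\le s$ and $n,d,s\le 2^b$. Wiring and fan-out are unrestricted, so every layered circuit of such gates is a program. Addition, multiplication, maximum, division and square root all have $s=b^{O(1)}$.

### 2.3 Correctness Conditions

**Definition (trace).** A *trace* assigns to each cell $c$, after each step, a set $V_c$ of the form $\{v\}$ or $\{v,v+1\}$. Initially $V_c=\{0\}$. The sets obey four rules.

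1. If $c$ is computed from cells with sets $V_x$ and $V_y$, then
$$V_c\subseteq\big[\min g_c(V_x\times V_y),\ \max g_c(V_x\times V_y)\big].$$
2. After an input step, at least $n-f$ weights have the set $\{W\}$. If $j$ is correct and the set of its weight is not $\{0\}$, then its data cells hold exactly its data.
3. The set of a cell that is not overwritten can only shrink.
4. In an output step, each correct machine reads an element of $V_c$.

A cell is *exact* if its set is a singleton. A gate with exact operands gives the exact result.

By rule 1, an interval that contains all results of a gate on the possible operands also contains $V_c$. Hence any error bound obtained by propagating worst-case errors from gate to gate remains valid for traces, once one unit of uncertainty is allowed in the starting values.

## 3 ByzSplit: Byzantine Resilience Without Replicas

We first state the building blocks. They adapt known techniques and are proved in Appendix A.

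### 3.1 Computing on Shares

Give binary addresses to the cells of a set of pages whose number is a power of two. An address consists of page, row and column bits. A *layer* fixes one address bit and sets $x_c\leftarrow g_c(x_c,x_{c'})$, where $c'$ is $c$ with that bit flipped. Thus each rewritten page has at most two *operand pages*, and each page is an operand of at most two pages. In a *routing* layer, each gate returns one prescribed operand.

**Lemma 1 (Routing).** A compute step can be carried out by $O(\log m)$ routing layers and one further layer, using $O(m)$ scratch cells.

Identify words with elements of $\mathbb F=\mathrm{GF}(2^b)$. Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. For a page with content $Z$, let $Q_i$ be the polynomial of degree less than $k$ with $Q_i(\alpha_a)=Z_{ai}$ for $a\le k$. The *share* of machine $p$ is $(Q_1(\alpha_p),\dots,Q_k(\alpha_p))$. It is a function of $Z$ alone.

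To *decode*, a machine waits until some polynomial of degree at most $n/3$ matches the values received from $n-f$ senders, each at its own point $\alpha_q$. Suppose that all correct machines send values of one such polynomial. Then decoding terminates. It returns that polynomial, because $n-2f>n/3$.

In an *exchange* for a page, every machine sends one field element to every machine, and then decodes what it receives.

**Lemma 2 (Coded evaluation).** Each layer has a procedure of $H\ge1$ exchanges per page, with $H=O(1)$ for routing layers and $H=O(s)$ otherwise. Suppose that all correct machines hold their shares of the same operands. If they all complete exchanges $1,\dots,h-1$, then the values they send to any one machine in exchange $h$ lie on a polynomial of degree at most $n/3$. If they all complete exchange $H$, they obtain their shares of the new content.

### 3.2 Contraction and Grades

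We use one distributed primitive from the literature.

**Gather [15].** For $n\ge3f+1$ there is a deterministic, error-free asynchronous protocol with the following properties. If all correct machines call it with $\ell$-bit strings, they all return a set of pairs $(q,v_q)$ and stop running it. They never obtain different strings for the same $q$. If $q$ is correct, $v_q$ is its input. Some $n-f$ pairs, the *core*, belong to all their outputs. The protocol sends $O(\ell n^2+n^3\log n)$ bits and uses polynomial local computation.

**Lemma 3 (Contract).** Let each correct machine have an integer vector with entries in $[-R,R]$. With $\lceil\log_2 2R\rceil$ calls to Gather, they obtain integer vectors such that, in each coordinate, the outputs lie in the range of the correct inputs and differ by at most one. All intermediate vectors of correct machines lie in these ranges too.

**Lemma 4 (Grade).** Let each correct machine have an $\ell$-bit string, and let $\Omega\ge2$ be an integer. With $O(\log\Omega)$ calls to Gather, each correct machine $p$ obtains grades $\omega^p_1,\dots,\omega^p_n\in\{0,\dots,\Omega\}$ such that:

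1. $|\omega^p_q-\omega^{p'}_q|\le1$ for all $q$ and all correct $p,p'$;
2. a core of $n-f$ machines has grade $\Omega$ at every correct machine;
3. if $\omega^p_q>0$, then $p$ obtains a string $v_q$, which does not depend on $p$ and is the input of $q$ if $q$ is correct.

### 3.3 The ByzSplit Algorithm

Number the pages, including scratch pages, $P=1,\dots,M$. A machine keeps a share of each page. For a few pages it also keeps a full *copy*, and it may *flag* a page of which it has a copy. A flag means that the machine does not rely on the shares. Initially there are no copies or flags. Scratch pages start at zero and are discarded after their step.

A compute step runs the layers of Lemma 1. Each layer is executed by Algorithm 1, followed by Algorithm 2.

**Algorithm 1: one layer, at machine $p$.**

1. Form a vector indexed by the rewritten pages. Its entry is $H+2$ if $p$ flags an operand of the page, and $0$ otherwise. Run Contract. Call the result for page $P$ its *level* $\lambda_p(P)$.
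2. For each rewritten page such that $p$ has a copy of one of its operands, send the shares of all its operands to everyone.
3. If $\lambda_p(P)>0$, obtain each operand of $P$, from the local copy if there is one and by decoding otherwise. Apply the gates and keep the result as the new copy of $P$. If $\lambda_p(P)=0$, keep no new copy.
4. For $h=1,\dots,H$, run exchange $h$ for all rewritten pages together, with one message per recipient.
   - Send values for $P$ if $h=1$ or if $p$ decoded for $P$ in exchange $h-1$.
   - Decode for $P$ if and only if $\lambda_p(P)\le H+2-h$.

   The new share of $P$ is the result of exchange $H$, or zero if $p$ withdrew earlier.
5. Discard the old shares, copies and flags of the rewritten pages. Flag $P$ if $\lambda_p(P)\ge2$.

**Algorithm 2: settlement, at machine $p$.**

1. Run Contract on the copies, with zeros for pages that have none. For each flagged page, replace the copy by the result.
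2. Run Grade on the list of copies, with $\Omega=7(M+1)$.
3. For each flagged page $P$, let $S_p(P)=\{q:\omega^p_q>7P\}$. Replace each entry of the copy by the $(f+1)$-st smallest value given to it by the lists $v_q$, $q\in S_p(P)$. Recompute the share from this copy.
4. For each page $P$ with a copy, let $\rho_p(P)=\min_q|\omega^p_q-7P|$. Remove the flag if $\rho_p(P)\ge2$. Delete the copy if $\rho_p(P)\ge3$.

Vectors indexed by pages are sent as lists of their nonzero pages, padded to a public length. Missing or malformed entries are read as zero. We will see that length $2f$ suffices within a compute step. For an input step, the length is $f$ plus the number of named pages.

**Input steps.** The machines run Grade on their data, with $\Omega=W+1$. Machine $p$ builds copies of the named pages. For machine $j$ it writes the weight $\max(\omega^p_j-1,0)$. It writes the data $v_j$ if $\omega^p_j>0$, and zeros otherwise. It flags these pages and runs Algorithm 2.

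**Output steps.** Every machine sends its shares of the named pages to everyone. It outputs its copy if it has one, and decodes otherwise.

## 4 Correctness of ByzSplit

**Theorem 1 (Correctness of ByzSplit).** Let $n\ge3f+1$. For every program of Section 2.2 and every behavior of the adversary, all correct machines complete every step. The execution has a trace in which, after each step:

- **(a)** all cells outside at most $f$ pages are exact;
- **(b)** the local history of each correct machine determines an element of every $V_c$.

Each machine stores $O(d/n+n^3)$ words. In a compute step on $m$ cells:

- each machine performs $(sm/n)\,b^{O(1)}+(ns)^{O(1)}$ bit operations;
- the correct machines send $O(sm+n^6b^3)$ words in total;
- there are $O(s+b^2)$ successive exchanges and calls to Gather.

In an input or output step on $m$ cells, they send $O((n^3m+n^6)b^2)$ words.

Throughout the proof, we compare the states of the correct machines as they pass the same point of the algorithm. They need not pass it at the same time.

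Call a page *open* if every correct machine flags it, and *coded* otherwise. We maintain two invariants.

- **(I1)** A coded page has a content $Z$ such that every correct machine holds its share of $Z$, and every copy at a correct machine equals $Z$. The history of each correct machine determines $Z$.
- **(I2)** If some correct machine flags a page, every correct machine has a copy of it.

Thus both representations are available, and equal, whenever the machines disagree about a flag.

For a cell of a coded page, put $V_c=\{Z_c\}$. For a cell of an open page, let $V_c$ be the set of its values in the copies of correct machines. In both cases, every such copy has its entries in these sets. Let $E$ be the set of pages of which some correct machine has a copy.

### 4.1 Liveness and Safety of a Layer

**Lemma 5 (Gradual withdrawal).** Suppose that (I1) and (I2) hold and $|E|\le f$. Then all correct machines complete Algorithm 1. Afterwards, (I1) and (I2) hold and $|E|\le2f$. Each rewritten cell satisfies $V_c\subseteq g_c(V_x\times V_y)$, where $V_x,V_y$ are the previous sets of its operands.

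*Proof.* A correct input to Contract is nonzero only on pages with an operand in $E$. There are at most $2f$ such pages. By Lemma 3, the vectors of correct machines vanish elsewhere throughout the call, so they fit in the lists.

Fix a rewritten page $P$. Its levels at correct machines differ by at most one. They also lie in the range of the correct inputs, which has two consequences.

- **(i)** If some correct level is below $H+2$, then some correct machine flags no operand of $P$. Hence all operands are coded.
- **(ii)** If some correct level is positive, then some correct machine flags an operand. By (I2), all correct machines have a copy of that operand.

*Line 3 terminates.* Let $\lambda_p(P)>0$. By (ii), all correct machines send their shares of the operands in line 2. If $p$ has no copy of an operand, then $p$ does not flag it, so it is coded. By (I1), $p$ decodes its content. In every case, the operand values used by $p$ belong to their sets.

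*Line 4 terminates.* We use induction on $h$, for all pages together. Suppose that every correct machine reaches exchange $h$, and that $p$ has to decode for $P$ in it. Then $\lambda_p(P)\le H+2-h$, so the operands are coded by (i). Moreover, every correct machine $p'$ has
$$\lambda_{p'}(P)\le H+2-(h-1).$$
Hence $p'$ has decoded for $P$ in all earlier exchanges, and sends its values for $P$ in exchange $h$. By Lemma 2, $p$ decodes successfully.

*The invariants.* If a correct machine now flags $P$, its level is at least $2$. All correct levels are then positive, so all correct machines have a copy. This is (I2).

If $P$ is now coded, some correct level is at most $1$. By (i), its operands were coded. Let $Z$ be the result of applying the gates to their contents. All correct levels are at most $2$, so all correct machines complete exchange $H$ and hold their shares of $Z$. By (I1) for the operands, every new copy equals $Z$, and each correct history determines $Z$. This is (I1).

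The inclusion for $V_c$ follows from the definition of $Z$ if $P$ is coded, and from line 3 if $P$ is open. Finally, by (ii), a rewritten page belongs to the new $E$ only if it has an operand in the old $E$. Each old member of $E$ is either untouched or an operand of at most two pages. Hence $|E|\le2f$. ∎

### 4.2 Contraction of the Disputes

A layer may widen the sets $V_c$ and double the number of replicated pages. Settlement undoes both effects.

**Lemma 6 (Staggered settlement).** Suppose that (I1) and (I2) hold, and that the list length is at least $|E|$. Then all correct machines complete Algorithm 2. Afterwards, (I1) and (I2) hold and $|E|\le f$. Each $V_c$ consists of one integer or two consecutive integers, and lies between the minimum and maximum of the previous $V_c$.

*Proof.* The vectors of correct machines vanish outside $E$, so they fit in the lists. Termination follows from Lemmas 3 and 4.

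Every set $S_p(P)$ contains the core, so it has at least $2f+1$ members, of which at most $f$ are Byzantine. The $(f+1)$-st smallest value in line 3 therefore lies between two values submitted by correct machines. Lemma 4 also gives
$$|\rho_p(P)-\rho_{p'}(P)|\le1\qquad\text{for all correct }p,p'. \tag{1}$$

*Suppose that $P$ was coded, with content $Z$.* Lines 1 and 3 affect only machines that flag $P$. If there is such a correct machine, then all correct machines have the copy $Z$, by (I2) and (I1). Both lines therefore return $Z$, and the recomputed share is unchanged. Flags are only removed, so $P$ stays coded with content $Z$.

*Suppose that $P$ was open.* After line 1, the correct copies of each cell lie in its previous range and differ by at most one. Line 3 preserves both properties.

Assume that some correct $p$ removes its flag. Then $|\omega^p_q-7P|\ge2$ for every $q$. The grades of $q$ at all correct machines are thus strictly on the same side of $7P$. All correct machines used the same set $S_p(P)$ and the same lists in line 3. They computed the same content, and each derived its share from it. This proves (I1).

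*Invariant (I2).* If a correct machine still flags $P$, its value of $\rho$ is at most $1$. By (1), every correct machine has a value at most $2$, and keeps its copy.

*The size of $E$.* Fix a correct machine $p$. If any correct machine keeps a copy of $P$, then $\rho_p(P)\le3$ by (1). So $|\omega^p_q-7P|\le3$ for some $q$. This $q$ is outside the core, whose grades equal $7(M+1)$. There are at most $f$ such machines, and each grade is within $3$ of at most one multiple of $7$. Hence $|E|\le f$. ∎

### 4.3 Proof of Theorem 1

Initially the invariants hold and $E$ is empty. We check each type of step.

*Compute.* By Lemmas 5 and 6, each layer and its settlement terminate, restore the invariants and $|E|\le f$, and satisfy rules 1 and 3 of a trace. In a routing layer, the new set of a cell is contained in the set of the operand it selects, because that set is an integer interval. The operands of the last layer therefore have sets contained in those at the start of the step. Rule 1 holds for the whole step.

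*Input.* The named pages are open when they are created, so the invariants hold and Lemma 6 applies. All correct machines write the weight $W$ for the core. If the final set of the weight of $j$ is not $\{0\}$, some correct machine had $\omega_j\ge2$. All correct machines then had $\omega_j\ge1$ and wrote $v_j$, which is the data of $j$ if $j$ is correct. Rule 2 follows.

*Output.* A copy has its entries in the sets $V_c$. If a machine has no copy, the page is coded, and the machine decodes its content. Rule 4 follows.

Open pages belong to $E$, which proves (a). Claim (b) follows from (I1) for coded pages, and from the local copy for open pages.

**Complexity.** A machine keeps $d/k<12d/n$ words of shares and at most $f$ copies. This gives the storage bound.

A compute step has $O(s+\log m)=O(s)$ exchanges on $O(m/k^2)$ pages. Each costs $n^2$ words per page, for a total of $O(sm)$ words.

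Evaluation, interpolation and Reed–Solomon decoding take $n\log^{O(1)}n$ field operations [22]. To decode, a machine fills in missing values with zeros, corrects up to $f$ errors, and checks for $n-f$ matches among the received values. It handles the pages in order, and retries only when the message of a new sender arrives. There are thus at most $n$ failed attempts in an exchange, over all pages. Together with the local operations in Lemma 2, this gives the work bound. All other work concerns $O(n)$ pages.

A list of $L$ pages has $\ell=O(Ln^2b)$ bits. The cost of settlement is dominated by Grade, which makes $O(b)$ calls to Gather on strings of $O(n\ell b)$ bits. This amounts to $O(Ln^5b^2)$ words. A compute step has $O(b)$ layers with $L\le2f$, and lines 1–3 of Algorithm 1 cost no more than settlement. An input step has $L=f+m/k^2$, and an output step sends $O(nm)$ words. The remaining bounds follow. ∎

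**Optimality.** Consider the program that inputs one word per machine and outputs everything. Let $1\le f<n$.

Inexact cells cannot be avoided. Without them, all correct machines would read the same weights and data. The correct machines have total weight at least $(n-2f)W>fW$, so a weighted majority would solve consensus deterministically, contradicting [7].

The condition $n\ge3f+1$ is necessary for any protocol that produces traces. Suppose that $n\le3f$. Take two different sets of $n-f$ machines whose intersection has size at most $f$. Let the intersection be Byzantine and act correctly toward each side separately, and delay all other messages. Each side must finish, since the machines outside it may have crashed. It must read their weights as $0$, since they may instead be correct, with data it has not seen. It therefore reads its own weights as $W$. Some weight is then read as both $0$ and $W$, which no trace allows.

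### 4.4 Convergence of Learning

We now apply the theorem to a robust form of SGD. Let $L$ be an $l$-smooth loss with $L(\theta_0)-\inf L\le\Delta$. Fix the set $\mathcal C$ of correct machines. When machine $j\in\mathcal C$ reaches an input step, it draws a fresh mini-batch $U_j$ from its own distribution. Assume that the gradient estimate $g(\theta,U)$ is $l$-Lipschitz in $\theta$, and that for every $\theta$,
$$\frac1{|\mathcal C|}\sum_{j\in\mathcal C}\mathbb E\,\|g(\theta,U_j)-\nabla L(\theta)\|\le\sigma .$$
Thus $\sigma$ covers both sampling noise and heterogeneity.

Rescale the weights to $w_j\in[0,1]$. Fix $\tau>0$, and put $\psi(g)=g/\sqrt{\|g\|^2+\tau^2}$ and $\mu=1-3f/n$. Consider the following Euclidean analogue of voting on gradient signs [23]:
$$\theta\leftarrow\theta-\frac\eta n\sum_{j=1}^n w_j\,\psi\big(g(\theta,U_j)\big). \tag{2}$$
The terms can be accumulated one at a time. A program for (2) thus needs memory for the model, an accumulator, the mini-batches and one gradient computation.

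Read each cell as $\min V_c$. Call a program for (2) *accurate* if two conditions hold. First, in every trace, each iteration is within $\eta\mu/2$ of (2). Second, changing each parameter by one unit moves $\theta$ by at most $\tau/(4l)$. By Section 2.3, these conditions can be checked by an ordinary worst-case rounding analysis.

**Corollary (Convergence).** Under these assumptions, run an accurate program for $T$ iterations with ByzSplit, using $\eta=\sqrt{\Delta/(2lT)}$. Then
$$\frac1T\sum_{t<T}\mathbb E\,\|\nabla L(\theta_t)\|\le\frac2\mu\left(\sqrt{\frac{8l\Delta}{T}}+2\sigma+3\tau\right).$$

*Proof.* Let $\gamma=\nabla L(\theta_t)$ and $e_t=\frac1n\sum_{j\in\mathcal C}\|g(\theta_t,U_j)-\gamma\|$. For every vector $g$ we have $\|\psi(g)\|\le1$ and $\langle g,\psi(g)\rangle\ge\|g\|-\tau$. Therefore
$$\langle\gamma,\psi(g)\rangle\ge\|\gamma\|-\tau-2\|g-\gamma\|.$$
Correct machines with positive weight contribute their true data, and their total weight is at least $n-2f$. The Byzantine weight is at most $f$. The average in (2) thus has inner product at least $\mu\|\gamma\|-\tau-2e_t$ with $\gamma$. Accuracy and smoothness give
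$$L(\theta_{t+1})\le L(\theta_t)-\eta\Big(\frac\mu2\|\gamma\|-\tau-2e_t\Big)+2l\eta^2. \tag{3}$$

By Theorem 1(b), the history of $j$ before it draws $U_j$ determines a model $\theta^j$ within $\tau/(4l)$ of $\theta_t$. The fresh sample is independent of $\theta^j$. The function $\theta\mapsto\|g(\theta,U)-\nabla L(\theta)\|$ is $2l$-Lipschitz, and so is its expectation over $U$. Replace $\theta_t$ by $\theta^j$, take the expectation over $U_j$, and return to $\theta_t$. This gives $\mathbb E\,e_t\le\sigma+\tau$. Summing (3) proves the claim. ∎

For identically distributed data with unbiased gradients of bounded variance, $\sigma$ vanishes as the batch size grows.

## 5 ByzSplit: Reducing Messages With Tiles

In Theorem 1, traffic is proportional to the number of arithmetic operations. Most operations in training belong to matrix products, for which a fault-free cluster sends only operands and results. We can match this saving.

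Let each cell hold a *tile*, that is, an $r\times r$ matrix of words. A gate maps tiles $X,Y$ to the tile with entries
$$G\big(X_{ij},\,X_{ji},\,Y_{ij},\,(XY)_{ij},\,\pi_c\big),$$
where $XY$ is the exact integer product and $G$ has size at most $s$. A trace assigns a set to every word. In rule 1, the range is taken over all choices of operand words from their sets.

Put $D=\lceil\log_2(r+1)\rceil+1$. Redefine $k$ as the largest power of two with $D(k-1)\le n/3$, so that $k>n/(6D)$. Below, $\tilde O$ hides factors polynomial in $s$ and $\log r$.

**Theorem 2 (Tiled programs).** Let $n\ge3f+1$. For programs on $d$ tiles, termination, the existence of a trace, and claims (a) and (b) of Theorem 1 still hold. Each machine stores $\tilde O(r^2(d/n+n^3))$ words. A compute step on $m$ tiles sends $\tilde O(r^2(m+n^6))$ words in total. It takes $\tilde O(r^3m/n)+(nsr)^{O(1)}$ bit operations per machine.

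*Proof.* Lemmas 5 and 6 use only three facts about shares: they are functions of the content, they allow the content to be decoded, and they satisfy Lemma 2. We may therefore change the encoding.

Take a prime field whose size lies in $(\max(n,r),\,2\max(n,r)]$. Store each bit as a field element, so that a page consists of $r^2b$ arrays of size $k\times k$. A polynomial of degree at most $D$, applied locally to shares, gives values of polynomials of degree at most $n/3$. One call to Reshare (Appendix A) turns them back into shares, however many terms the polynomial has.

For each entry $(i,j)$ and each pair of bit positions $(a,a')$, compute
$$N=\sum_{u=1}^r X_{iu}[a]\;Y_{uj}[a'].$$
This is a quadratic polynomial. Its value is an integer in $[0,r]$, so no modular reduction occurs. Next compute $N^2,N^4,\dots$ with fewer than $D$ squarings.

By interpolation, each binary digit of $N$ is a polynomial of degree at most $r$ in $N$. Each of its monomials is a product of fewer than $D$ of the values $N,N^2,N^4,\dots$. A digit therefore costs one Reshare and $O(rD)$ local operations.

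The entry $(XY)_{ij}$ is a signed sum of the $b^2$ numbers $2^{a+a'}N$. A Boolean circuit of size $\tilde O(1)$ computes this sum and applies $G$. It is evaluated in the field using $xy$ and $1-x$.

A layer thus needs $\tilde O(r^2)$ exchanges per page and $\tilde O(r^3)$ local operations on shares. Copies and lists grow by a factor $r^2$. The accounting of Section 4.3 now gives the bounds. ∎

## 6 Concluding Remarks

**Summary.** An asynchronous system with fewer than $n/3$ Byzantine machines can pool its memory and arithmetic for large numerical computations, without consensus. The impossibility of exact agreement can be confined to one unit of uncertainty in at most $f$ pages, whatever the size of the model.

**Related work.** The problem, and the idea of replacing consensus by contraction, come from [1]. The algorithms of [2, 3] strengthen its guarantees, and those of [4, 5] reduce communication in synchronous systems. All keep a full model at every participant.

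Lagrange coded computing [8] relies on a trusted master. CodeNet [10] uses codes to protect model-parallel training against soft errors. The closest work is on coded state machines [9] and asynchronous multiparty computation [11], which agree exactly on their inputs before computing. To our knowledge, no earlier deterministic asynchronous protocol divides both the state and the work of a general computation among Byzantine machines.

Our building blocks are borrowed. Packed shares are from [12], online decoding from [11], batched reconstruction from [13], and the use of routing networks on packed shares from [14]. Contract follows [16]. Running approximate agreement on the membership bits of Gather is an idea of [17]. That $f$ faults need block only $f$ of many agreements underlies the simulation of Borowsky and Gafni [18]. The conflict between coding and inconsistent versions is studied for storage in [19, 20], and [19] also combines coding with replication. What we add is a way to keep computing on such a mixed state when the machines disagree about which part is coded (Lemma 5), while the replicated part stays bounded (Lemma 6).

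**Open questions.** Our results are asymptotic, and we have not implemented the protocol. The additive traffic of order $n^6$ per step and the factor $n^3$ on inputs are unlikely to be optimal. It would also be useful to bound the data in transit, by letting slow machines recover current shares without replaying their messages. Finally, ByzSplit reveals the training data to all machines. We do not know whether privacy can be added at a comparable cost without consensus.

## A Preliminary Material

### A.1 Routing (Lemma 1)

This is a standard construction [21]. Add scratch pages to reach $2^h$ cells, with $2m\le2^h<4m$ and the named cells in the lower half. It suffices to bring the two operands of each gate $c$ to addresses $c$ and $c+2^{h-1}$. One layer then applies all the gates.

Beneš's theorem states that any permutation of the cells can be performed by $2h-1$ routing layers. To handle fan-out, number the sources that are used consecutively from zero, and sort the destinations by source. Let $a(j)$ be the source of the $j$-th destination, so that $a(j+1)-a(j)\in\{0,1\}$.

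First permute the cells so that source $a$ is at address $a$. Then, for $i=h-1,\dots,0$, copy the value needed by $j$ to the address whose lowest $i$ bits are those of $a(j)$ and whose other bits are those of $j$. This changes only address bit $i$.

If $j$ and $j'$ use the same address, then $|a(j)-a(j')|\le|j-j'|<2^i$ and $a(j)\equiv a(j')\pmod{2^i}$. They therefore have the same source, and there is no conflict. A final permutation undoes the sorting. ∎

### A.2 Coded Evaluation (Lemma 2)

**Reshare.** Suppose that each correct $p$ holds $Q_1(\alpha_p),\dots,Q_k(\alpha_p)$, where the $Q_i$ have degree at most $n/3$. Let $\Phi$ evaluate a polynomial at $\alpha_1,\dots,\alpha_k$, apply a public permutation to these values, and interpolate with degree less than $k$. This map is linear. Let $\chi_1,\dots,\chi_k$ be the Lagrange basis at $\alpha_1,\dots,\alpha_k$.

1. Machine $p$ sends $\sum_i\chi_i(\alpha_q)Q_i(\alpha_p)$ to each $q$. Machine $q$ decodes $R_q=\sum_i\chi_i(\alpha_q)Q_i$.
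2. Machine $q$ sends $\Phi(R_q)(\alpha_p)$ to each $p$. By linearity, this is the value at $\alpha_q$ of the polynomial $\sum_i\Phi(Q_i)(\alpha_p)\,\chi_i$, which has degree less than $k$. Machine $p$ decodes it and evaluates it at $\alpha_1,\dots,\alpha_k$.

Machine $p$ now holds $\Phi(Q_i)(\alpha_p)$ for every $i$. This is its share of the array $(Q_i(\alpha_a))_{a,i}$, with the rows permuted.

**Evaluating a layer.** Entrywise linear operations on pages are local. An entrywise product is a local product, of degree at most $2k-2\le n/3$, followed by Reshare. Flipping a page bit or a column bit of the addresses is local. Flipping a row bit takes one Reshare.

Shares of the public control bits are compiled into the code of each machine. They take $O(sm/n)$ words for each distinct compute step of the program.

A routing gate is $x+\pi(y-x)$ with $\pi\in\{0,1\}$, and needs one multiplication. For a general gate, each bit of $x\in\mathrm{GF}(2^b)$ is a $\mathrm{GF}(2)$-linear function of $x$. It is therefore an $\mathbb F$-linear combination of $x,x^2,\dots,x^{2^{b-1}}$, and $b-1$ squarings give all the bits. The circuit $G$ then takes $O(s)$ multiplications, and its output bits are recombined linearly. In total there are $O(s)$ exchanges and $O(s+b^2)$ local operations on shares. ∎

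### A.3 Contract (Lemma 3)

In each iteration, the machines gather their current vectors. In each coordinate, a machine discards the $f$ smallest and $f$ largest values. It takes the midpoint of the remaining range, rounded down.

Let $[u,v]$ be the range of the correct values in a coordinate. Every remaining range lies in $[u,v]$. It also contains the $(f+1)$-st smallest value $z$ of the core, because the core has at least $2f+1$ values and belongs to every output. All midpoints therefore lie in $[(u+z)/2,(z+v)/2]$.

After rounding, the new values lie in $[u,v]$ and differ by at most $\lceil(v-u)/2\rceil$. After $\lceil\log_2 2R\rceil$ iterations, they differ by at most one. ∎

### A.4 Grade (Lemma 4)

The machines first gather their strings. Each machine then forms a vector with one entry for every sender $q$ and every bit position. The entry is $+\Omega$ or $-\Omega$ according to that bit of $v_q$, or $0$ if the machine did not obtain $v_q$. The machines run Contract on these vectors. Let $\omega^p_q$ be the smallest absolute value among the entries for $q$ in the result of $p$.

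Property 1 follows from Lemma 3. For a sender in the core, all correct machines start with the same entries $\pm\Omega$, which proves property 2.

Correct machines never obtain different strings for $q$. The correct inputs for an entry therefore never have opposite signs, and a nonzero result has the sign of the corresponding bit of $v_q$. If $\omega^p_q>0$, machine $p$ reads $v_q$ from these signs. This proves property 3. ∎
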